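# The Le Cam distance between mean function models of Gaussian processes under small noise asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one way of observing the mean function of a Gaussian process is asymptotically as informative as another. For arbitrary covariances and arbitrary linear observation schemes, we give a necessary and sufficient condition for the Le Cam deficiency to vanish. It holds for every class of means that is a ball of type 2, in particular for every ellipsoid, and it shows that linear randomizations are always enough. For ellipsoids, we also obtain the exact asymptotic value of the deficiency whenever two-point tests cannot tell the schemes apart. As an application, we find the sharp relation between sample size and noise level under which discrete observations are equivalent to continuous ones, for noises including fractional Brownian motion and Matérn processes. For the Wiener process, we compute the limiting distance at the critical sample size.

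**Keywords:** Gaussian process; mean function; small noise; deficiency; asymptotic equivalence.

**MSC2020:** 62B15; 60G15; 62G20.

## 1 Introduction

Likelihood theory for a Gaussian process is simplest when the whole path is available, but in practice only finitely many values are recorded. Kobayashi, Nishiwaki, Shimizu and Takaoka [12] treat both situations for the model

$$X^\varepsilon_t=h(t)+\varepsilon Z_t,\qquad t\in T,$$

where $Z$ is a centered Gaussian process with known covariance function $K$. For a fixed parametric family of means, they construct an estimator from $n$ observations with the same limit law as the continuous-time maximum likelihood estimator. They assume $\varepsilon^{-1}\|K^n-K\|_\infty\to0$, where $K^n$ is a step function approximation of $K$. This is a sufficient condition, for one estimator, in finite dimensions. Behind it lies a more basic question. For a possibly infinite-dimensional class of means, exactly when do discrete observations lose nothing, and how much do they lose otherwise?

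The loss is measured by Le Cam's deficiency [13], which compares two experiments in all decision problems with bounded loss. If the mean ranges over a whole linear space, the deficiency can be computed by translation invariance; see Hansen and Torgersen [9] and Torgersen [20]. Invariance is not available for the bounded classes of nonparametric statistics.

For such classes, upper bounds have come from explicit randomizations, starting with Brown and Low [4]. Carter [6] and Reiß [18] use linear maps that change the noise covariance slightly in Hilbert–Schmidt norm. Schmidt-Hieber [19] and Dette and Kroll [7] treat fractional and Gauss–Markov noise by approximation in the Cameron–Martin space. Lower bounds have come from two-point subexperiments, as in [19], or from priors that split the experiment into independent components, as in [3, 5, 17]. We are not aware of a condition that is necessary and sufficient for general Gaussian observation schemes, even on an ellipsoid, or of an exact limit formula in that setting. This paper provides both.

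To describe the results, write the two experiments as $X=au+Z$ and $Y=bu+Z'$. Here $Z,Z'$ are white noises, $a,b$ are linear maps that absorb the covariance, the design and the noise level, and $u$ ranges over a ball $\Theta$. Put

$$D^2=\inf_{\|U\|\le1,\ S}\Big\{2\|S\|_{\rm HS}^2+\sup_{u\in\Theta}\|bu-(U+S)au\|^2\Big\}.\tag{1.1}$$

Theorem 3.1 states that, for balls of type 2, the deficiency $\delta$ of $X$ with respect to $Y$ tends to zero **if and only if** $D\to0$. Theorem 3.6 states that, for ellipsoids whose two-point subexperiments are asymptotically equivalent,

$$\delta=2\Phi(D/2)-1+o(1),$$

where $\Phi$ is the standard normal distribution function. Neither theorem restricts the dimension or assumes that $a$ and $b$ are diagonal in a common basis.

For discrete observations, suppose that the Cameron–Martin space is a Sobolev space of order $r$ and that the means have $s$ further degrees of smoothness. Theorem 3.9 shows that $n$ equidistant observations are asymptotically equivalent to the whole path if and only if

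$$n\varepsilon^{\nu}\to\infty,\qquad \nu=\max\Big\{\frac1s,\ \frac{4r+1}{2r(2s+1)}\Big\},\tag{1.2}$$

and that no design does better. For $s>2r$, this threshold lies strictly between those given by two-point tests and by kriging.

The main step is a lower bound valid for all randomizations, including nonlinear ones. We put a Gaussian prior on the mean and use a quadratic loss built from the matrix geometric mean of the two posterior precisions. The gap between the two Bayes risks is then exactly linear in the difference of the information matrices. After a function of the parameter alone is subtracted, the fluctuations of the loss match the dual of (1.1), including the constant. The use of Gaussian priors to certify linear procedures goes back to Pinsker [16]; see also Juditsky and Nemirovski [10]. Type 2 enters as it does in Maurey's extension theorem [15].

Section 2 fixes notation. Section 3.1 proves the criterion, Section 3.2 the exact formula, and Section 3.3 treats discrete observations. Section 4 gives examples. These include an explicit limiting distance, and a counterexample showing that the criterion $D\to0$ does not extend to total variation balls. The appendices contain a matrix lemma and standard tools.

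## 2 Preliminaries

### 2.1 Notations and Definitions

**Notation 2.1.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For a matrix $G\succeq0$, put $|x|_G^2=\langle x,Gx\rangle$. The letter $g=(g_i)$ denotes a standard Gaussian vector. Let $d_{\rm TV}(P,P')=\sup_F|P(F)-P'(F)|$, and

$$\Psi(x)=d_{\rm TV}(N(0,1),N(x,1))=2\Phi(x/2)-1\quad(x\ge0),\qquad\Psi(\infty)=1.$$

Positive constants $c,C$ may change from line to line. They are universal in Sections 3.1 and 3.2.

**Definition 2.2.** The *deficiency* of $\mathcal E=(P_u)_{u\in\Theta}$ with respect to $\mathcal E'=(P'_u)_{u\in\Theta}$ is

$$\delta(\mathcal E,\mathcal E')=\inf_Q\sup_{u\in\Theta}d_{\rm TV}(QP_u,P'_u),$$

where $Q$ ranges over Markov kernels. The *Le Cam distance* $\Delta$ is the larger of the two deficiencies. *Asymptotic equivalence* means $\Delta\to0$.

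**Definition 2.3.** Let $E$ be a real vector space with a seminorm $\|\cdot\|_E$, and let $\Theta=\{u:\|u\|_E\le1\}$. The *type 2 constant* $\tau$ is the smallest number in $[1,\infty]$ such that

$$\mathbb E\Big\|\sum_ig_iu_i\Big\|_E^2\le\tau^2\sum_i\|u_i\|_E^2$$

for all finite families $(u_i)$. We call $\Theta$ an *ellipsoid* if $\|\cdot\|_E^2$ is a quadratic form. In that case $\tau=1$, and the inequality is an equality.

The constant $\tau$ is finite for $L^q$ with $2\le q<\infty$ [14, Chapter 9], and for Sobolev and Besov spaces with integrability indices in $[2,\infty)$.

### 2.2 Notations for Gaussian Experiments

**Definition 2.4.** Let $a$ be a linear map from $E$ into a separable Hilbert space $H_a$. The experiment $\mathcal E(a)$ consists of observing $X=au+Z$ for an unknown $u\in\Theta$. This means that we observe the coordinates of $au$ in an orthonormal basis, with independent $N(0,1)$ errors. Bounded operators act on $X$ coordinatewise through almost surely convergent series; divergent series are given the value zero.

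**Remark 2.5.** Let $Z$ be a continuous centered Gaussian process on a compact interval $T$, with covariance operator $\mathcal K\mu=\int K(\cdot,t)\mu(dt)$ and Cameron–Martin space $H$. Choose finite signed measures $\mu_k$ such that $(\mathcal K\mu_k)$ is an orthonormal basis of $H$. For $h\in H$, the variables $\varepsilon^{-1}\int X^\varepsilon d\mu_k$ are independent with laws $N(\varepsilon^{-1}\langle h,\mathcal K\mu_k\rangle_H,1)$. They are sufficient by the Cameron–Martin theorem.

Hence, for $E\subset H$, continuous observation is equivalent to $\mathcal E(\varepsilon^{-1}I)$. In the same way, observation at $t_1,\dots,t_n$ is equivalent to $\mathcal E(\varepsilon^{-1}\Pi)$, where $\Pi$ is the orthogonal projection of $H$ onto the span of the $K(\cdot,t_i)$. The kernel of $\Pi$ consists of the functions in $H$ that vanish at every $t_i$.

From now on, $a:E\to H_a$ and $b:E\to H_b$ are linear, and $\delta=\delta(\mathcal E(a),\mathcal E(b))$. We define $D\in[0,\infty]$ by (1.1), with $U,S$ operators from $H_a$ to $H_b$.

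**Notation 2.6.** A *system* is a linear map $J:\mathbb R^d\to E$, $Jx=\sum_ix_iu_i$. With it we associate the matrices

$$A=(aJ)^*(aJ),\qquad B=(bJ)^*(bJ),\qquad N=B-A,\qquad P=I-A/2,$$

and the numbers

$$\gamma_i=(\|bu_i\|-\|au_i\|)_+,\qquad G_i=\gamma_i/\|bu_i\|\in[0,1]\quad(0/0=0).$$

Let $\mathcal I$ be a set of indices and $G=\operatorname{diag}(G_i\mathbf 1_{i\in\mathcal I})$. Since $\|au_i\|=(1-G_i)\|bu_i\|$ whenever $G_i>0$, we have

$$\operatorname{tr}G^2B=\sum_{\mathcal I}\gamma_i^2,\qquad \operatorname{tr}G^2A=\sum_{\mathcal I}(1-G_i)^2\gamma_i^2,\qquad \operatorname{tr}GN=\sum_{\mathcal I}(2-G_i)\gamma_i^2.\tag{2.1}$$

**Definition 2.7.** A system is *admissible* if $\mathbb E\|Jg\|_E^2\le1$ and $A\preceq2I$. Put

$$\Gamma=\sup\Big\{\Big(\sum_i\gamma_i^2\Big)^{1/2}: J\text{ admissible}\Big\}.$$

Let $\kappa\in[0,\infty]$ be the smallest number such that

$$\big|\|bu\|-\|au\|\big|\le\kappa\,|u|_*\quad(u\in E),\qquad\text{where } |u|_*^2=\|u\|_E^2+\|au\|^2.$$

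**Remark 2.8.** The laws of $X$ under $u$ and $v$ are at distance $\Psi(\|a(u-v)\|)$. By homogeneity, $\kappa\to0$ if and only if these distances differ from their counterparts in $\mathcal E(b)$ by $o(1)$, uniformly in $u,v\in\Theta$. Thus $\kappa$ measures what two-point tests can detect. The quantity $\Gamma$ adds up two-point gains over many directions, which need not be orthogonal.

## 3 Deficiency between mean function models

In asymptotic statements, all objects may depend on an index tending to infinity. The assumptions are collected here, and each result specifies which ones it uses.

**Assumption 1.** The type 2 constants $\tau$ are bounded.

**Assumption 2.** $\Theta$ is an ellipsoid.

**Assumption 3.** $\kappa\to0$.

**Assumption 4.** $T=[0,1]$, the process $Z$ is fixed, and for some $r>1/2$ its Cameron–Martin space satisfies $C_c^\infty(0,1)\subset H\subset H^r(0,1)$, with

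$$\|v\|_{H^r(0,1)}\le C\|v\|_H\quad(v\in H),\qquad\|v\|_H\le C\|v\|_{H^r(\mathbb R)}\quad(v\in C_c^\infty(0,1)).$$

**Assumption 5.** For a fixed $C_0$, every closed subinterval of $T$ of length $C_0/n$ contains one of $t_1,\dots,t_n$.

### 3.1 A necessary and sufficient condition

**Theorem 3.1 (Criterion).** *For every $E$, $a$ and $b$,*

$$\delta\le3D,\qquad \min(1,\Gamma)\le C\,\delta\log^{3/2}(e/\delta),$$

*and $D\le\tau\Gamma$ if $\tau<\infty$. In particular, under Assumption 1 the following are equivalent:*

1. *$\delta\to0$;*
2. *$\Gamma\to0$;*
3. *$D\to0$, that is, $b=(U+S)a+R$ with $\|U\|\le1$, $\|S\|_{\rm HS}\to0$ and $\sup_{u\in\Theta}\|Ru\|\to0$.*

**Remark 3.2.** Applying the theorem in both directions characterizes asymptotic equivalence. The same criterion holds for any class lying between $u_0+c\Theta$ and $u_0+C\Theta$. Indeed, translating the class does not affect $\delta$, and dilating it by a fixed factor changes $D$ by a bounded factor.

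The proof rests on three lemmas. The first gives the randomization.

**Lemma 3.3.** *Let $\|U\|\le1$, let $S$ be Hilbert–Schmidt, and let $Z'$ be a white noise on $H_b$ independent of $X=au+Z$. Then*

$$Y=(U+S)X+(I-UU^*)^{1/2}Z'\tag{3.1}$$

*has law $N((U+S)au,I+\Lambda)$, where*

$$\|\Lambda\|_{\rm HS}\le(2+\|S\|)\|S\|_{\rm HS},\qquad\|\Lambda\|\le(2+\|S\|)\|S\|.$$

*Moreover, $\delta\le3D$.*

*Proof.* The first claim holds with $\Lambda=US^*+SU^*+SS^*\succeq-2\|S\|I$. For the second, we may assume $D<1/3$. Take $D'\in(D,1/3)$ and a pair whose value in (1.1) is at most $D'^2$. Then $\|S\|_{\rm HS}\le D'/\sqrt2<1/4$. By Proposition B.3(i), the law of $Y$ is within $\frac12D'+\frac98\|S\|_{\rm HS}\le3D'$ of $N(bu,I)$ for every $u\in\Theta$. ∎

The second lemma produces a nearly least favourable Gaussian prior.

**Lemma 3.4 (Duality).** *Let $\tau<\infty$ and $0\le x<D$. Then there is a system with*

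$$P\succ0,\qquad\mathbb E\|JP^{-1/2}g\|_E^2\le\tau^2,\qquad\sum_i\gamma_i^2>x^2.\tag{3.2}$$

*Consequently, $D\le\tau\Gamma$.*

*Proof.* For a probability measure $\pi=\sum_{j\le d}\pi_j\delta_{v_j}$ on $\Theta$, put

$$\mathcal R_\pi(U,S)=2\|S\|_{\rm HS}^2+\sum_j\pi_j\|bv_j-(U+S)av_j\|^2.$$

*Step 1: minimizing $\mathcal R_\pi$.* Define

$$J_0y=\sum_jy_j\sqrt{\pi_j}\,v_j,\qquad P_0=\big(I+\tfrac12(aJ_0)^*(aJ_0)\big)^{-1}.$$

For fixed $U$, let $R_0=(b-Ua)J_0$, so that $\mathcal R_\pi=2\|S\|_{\rm HS}^2+\|R_0-SaJ_0\|_{\rm HS}^2$. This quadratic function of $S$ is minimal at $S=\frac12R_0P_0(aJ_0)^*$, with value $\|R_0P_0^{1/2}\|_{\rm HS}^2$.

To minimize over $U$, apply Lemma A.1 to $aJ_0P_0^{1/2}$ and $bJ_0P_0^{1/2}$. Let $O$ be the orthogonal matrix whose columns form the resulting basis, and put $J=J_0P_0^{1/2}O$. For this system, $P=O^*P_0O$ and $JP^{-1/2}=J_0O$. The first two conditions of (3.2) therefore hold, by the definition of $\tau$. Moreover,

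$$\min\mathcal R_\pi=\sum_i\gamma_i^2,\quad\text{attained with}\quad S=\tfrac12\,bJ\operatorname{diag}(G_i)\,(aJ)^*.\tag{3.3}$$

*Step 2: exchanging minimum and supremum.* Put $\underline D^2=\sup_\pi\min\mathcal R_\pi$, so that $\underline D\le D$. We claim equality, and may assume $\underline D<\infty$.

Let $\mathcal C$ be any convex set of pairs $(U,S)$ with $\|U\|\le1$ that is closed in the weak operator topology and contains all the minimizers of Step 1. Its subset $\mathcal C'$ defined by $2\|S\|_{\rm HS}^2\le\underline D^2$ is compact and convex, and still contains those minimizers. The function $\mathcal R_\pi$ is convex and lower semicontinuous on $\mathcal C'$, and affine in $\pi$. Proposition B.4 gives $\min_{\mathcal C'}\sup_\pi\mathcal R_\pi=\underline D^2$. Thus $D=\underline D$, and the infimum in (1.1) is attained in $\mathcal C$.

Now (3.2) follows from (3.3). Since $0\prec P\preceq I$, Proposition B.1(i) shows that $J/\tau$ is admissible. Hence $D\le\tau\Gamma$. ∎

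The third lemma constructs the decision problem.

**Lemma 3.5 (Separating loss).** *Let $J$ be a system with $P\succ0$ and $\|N\|\le1/2$, and let $G\succeq0$ be a $d\times d$ matrix. Let $\vartheta\sim N(0,P^{-1})$, and put*

$$X=aJ\vartheta+Z,\qquad Y'=bJ\vartheta+Z',$$

*with white noises independent of $\vartheta$. There are Borel functions $\ell,\ell'$ such that $L=\ell(\vartheta,X)$ and $L'=\ell'(\vartheta,Y')$ satisfy the following.*

*(a) Let $Y$ be generated from $X$ by any Markov kernel. Conditionally on $(X,Y)$, the variable $W=\ell'(\vartheta,Y)-L$ is normal, with some mean $m\ge0$ and with variance at most $10\|G\|m$.*

*(b) $\mathbb EL-\mathbb EL'=\operatorname{tr}GN$.*

*(c) Each of $L,L'$ is a quadratic form in a standard Gaussian vector, with a matrix of operator norm at most $C\|G\|$. Their standard deviations satisfy*

$$\big|\operatorname{sd}L-2\sqrt{\operatorname{tr}G^2A}\big|+\big|\operatorname{sd}L'-2\sqrt{\operatorname{tr}G^2B}\big|\le C\|GN\|_{\rm HS}.$$

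*Proof.* Write $\alpha=aJ$ and $\beta=bJ$. The posterior precisions of $\vartheta$ in the two experiments are

$$\Omega=P+A=I+A/2,\qquad\Omega'=P+B=\Omega+N.$$

Here $I\preceq\Omega\preceq2I$, so $\hat N=\Omega^{-1/2}N\Omega^{-1/2}$ has norm at most $1/2$. The geometric mean $F=\Omega^{1/2}(I+\hat N)^{1/2}\Omega^{1/2}$ satisfies

$$F\Omega^{-1}F=\Omega',\qquad F\Omega'^{-1}F=\Omega.\tag{3.4}$$

Define

$$\ell(\vartheta,x)=|F(\vartheta-\Omega^{-1}\alpha^*x)|_G^2-|P\vartheta|_G^2,\qquad \ell'(\vartheta,y)=|F(\vartheta-\Omega'^{-1}\beta^*y)|_G^2-|P\vartheta|_G^2.$$

Put $w=P\vartheta\sim N(0,P)$, $\zeta=w-\alpha^*Z$ and $\zeta'=w-\beta^*Z'$. The errors of the posterior means are

$$\xi=\vartheta-\Omega^{-1}\alpha^*X=\Omega^{-1}\zeta\sim N(0,\Omega^{-1}),$$

$$\xi'=\vartheta-\Omega'^{-1}\beta^*Y'=\Omega'^{-1}\zeta'\sim N(0,\Omega'^{-1}).$$

(a) The vector $\xi$ is independent of $X$, hence of $(X,Y)$. With $v=\Omega'^{-1}\beta^*Y-\Omega^{-1}\alpha^*X$, we have

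$$W=|F(\xi-v)|_G^2-|F\xi|_G^2=|Fv|_G^2-2\langle GFv,F\xi\rangle.$$

By (3.4), $F\xi$ has covariance $\Omega'\preceq\frac52I$. This proves (a), with $m=|Fv|_G^2$.

(b) By (3.4), $\mathbb E|F\xi|_G^2-\mathbb E|F\xi'|_G^2=\operatorname{tr}G(\Omega'-\Omega)=\operatorname{tr}GN$.

(c) The vectors $w,F\xi,F\xi'$ have covariances bounded by a universal constant, which gives the operator norm bound.

The functions $f_\pm(y)=((1+y)^{\pm1/2}-1)/y$ are bounded by $1$ on $[-1/2,1/2]$. Put $M_\pm=\Omega^{-1/2}f_\pm(\hat N)\Omega^{-1/2}$. Then $\|M_\pm\|\le1$, and

$$F\xi=(I+NM_+)\zeta,\qquad F\xi'=(I+NM_-)\zeta'.$$

Consequently $L$ differs from $L_0=|\zeta|_G^2-|w|_G^2$ by

$$\langle GNM_+\zeta,(2I+NM_+)\zeta\rangle.$$

By Proposition B.2, this has standard deviation at most $C\|GN\|_{\rm HS}$. The same bound holds for the difference between $L'$ and $L_0'=|\zeta'|_G^2-|w|_G^2$.

Since $L_0=|\alpha^*Z|_G^2-2\langle w,G\alpha^*Z\rangle$ and $P+A/2=I$,

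$$\operatorname{Var}L_0=2\operatorname{tr}(GAGA)+4\operatorname{tr}(GPGA)=4\operatorname{tr}G^2A.$$

Likewise, $\operatorname{Var}L_0'=4\operatorname{tr}G^2B+2\operatorname{tr}(GNGB)$. Finally,

$$|\operatorname{tr}(GNGB)|\le\|GN\|_{\rm HS}\,\|\beta\|\sqrt{\operatorname{tr}G^2B},\qquad\|\beta\|^2\le5/2.$$

This proves (c). ∎

*Proof of Theorem 3.1.* By Lemmas 3.3 and 3.4, only the bound on $\Gamma$ remains. We may assume $\delta<1/10$. Fix $\eta\in(\delta,1/10)$, a kernel $Q$ whose error on $\Theta$ is at most $\eta$, and an admissible system $J_1$.

If $|y|=1$, then $J_1y\in\Theta$ by Proposition B.1(i). Comparing the parameters $0$ and $J_1y$ gives

$$\Psi(\|bJ_1y\|)\le\Psi(\sqrt2)+2\eta<\Psi(3).$$

Thus $\|bJ_1\|\le3$. Put $J=tJ_1$, where

$$t^{-1}=2+2\sqrt{2\log(1/\eta)}>6.$$

For this system, $0\preceq A,B\preceq I/4$. In particular $\|N\|\le1/2$ and $\|P^{-1/2}\|\le2$. For $\vartheta\sim N(0,P^{-1})$, Proposition B.1 gives $\mathbb P(J\vartheta\notin\Theta)\le\eta$.

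For the system $J$, let $G=\operatorname{diag}(G_i)$, $\sigma^2=\sum_i\gamma_i^2$ and $\mu=\operatorname{tr}GN$. We may assume $\sigma>0$. By (2.1),

$$\mu\ge\sigma^2,\qquad\operatorname{tr}G^2A\le\operatorname{tr}G^2B=\sigma^2,\qquad\|GN\|_{\rm HS}\le\|GA\|_{\rm HS}+\|GB\|_{\rm HS}\le\sigma.$$

Apply Lemma 3.5, with $Y$ generated by $Q$. The laws of $\ell'(\vartheta,Y)$ and $L'$ are within $2\eta$ in total variation. On an extended probability space there is therefore a variable $L''$ with the law of $L'$ such that $\mathbb P(L''\ne\ell'(\vartheta,Y))\le2\eta$.

Put $V=L''-L$, so that $\mathbb EV=-\mu$. Both $L$ and $L''$ have standard deviation at most $C\sigma$. Applying Proposition B.2 to each of them separately, we get

$$\mathbb P(|V+\mu|>y\sigma)\le Ce^{-cy},\qquad y>0.\tag{3.5}$$

On the other hand, $V=W$ with probability at least $1-2\eta$. Lemma 3.5(a) gives $\mathbb P(W<-y)\le\mathbb P(W>y)$, and hence

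$$\mathbb P(V<-y)-\mathbb P(V>y)\le4\eta,\qquad y>0.\tag{3.6}$$

The integral of the left side of (3.6) over $(0,\infty)$ is $\mu$. Use (3.6) up to $y_0=\mu+c^{-1}\sigma\log(1/\eta)$, and (3.5) beyond $y_0$. This gives

$$\mu\le4\eta\mu+C\sigma\eta\log(1/\eta).$$

Since $4\eta<1/2$ and $\mu\ge\sigma^2$, we obtain $\sigma\le C\eta\log(1/\eta)$. The corresponding quantity for $J_1$ is $\sigma/t$. Thus $\Gamma\le C\eta\log^{3/2}(1/\eta)$, and we let $\eta\downarrow\delta$. ∎

### 3.2 Exact asymptotics

We do not know whether the logarithm in Theorem 3.1 can be removed. For ellipsoids, however, the limit of the deficiency can be identified exactly.

**Theorem 3.6 (Exact deficiency).** *Under Assumptions 2 and 3,*

$$\delta=\Psi(D)+o(1).$$

*When $D$ is bounded, randomizations of the form (3.1) attain this value up to $o(1)$.*

We first show that Assumption 3 makes every single direction negligible.

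**Lemma 3.7.** *Suppose that Assumption 2 holds and $\kappa\le1$.*

*(i) Every admissible system satisfies*

$$\gamma_i\le2\kappa,\qquad\sum_{i:\,G_i>2\kappa}\gamma_i^2\le2\kappa^2,\qquad\|N\|\le9\kappa,\qquad\sum_jN_{ij}^2\le27\kappa^2|u_i|_*^2.$$

*(ii) If $D<\infty$, the infimum in (1.1) is attained with $\|S\|\le6\kappa$.*

*Proof.* (i) Admissibility gives $\sum_i\|u_i\|_E^2\le1$ and $|Jy|_*\le\sqrt3\,|y|$. In particular $\gamma_i\le\sqrt3\,\kappa$. If $G_i>2\kappa$, then $\kappa\|au_i\|\le\kappa\|bu_i\|\le\gamma_i/2$, and so

$$\gamma_i^2\le\kappa^2|u_i|_*^2\le\kappa^2\|u_i\|_E^2+\gamma_i^2/4.$$

Summing gives the second bound.

The quadratic form $\|bu\|^2-\|au\|^2$ is bounded in absolute value by $3\kappa|u|_*^2$. Since $|\cdot|_*$ is a Hilbert seminorm, the associated bilinear form is bounded by $3\kappa|u|_*|v|_*$. The last two bounds follow.

(ii) The system in (3.3) is admissible, because $\tau=1$. By (i), $\|bJ\|^2\le11$. Splitting the indices according to whether $G_i\le2\kappa$, we get

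$$\|bJ\operatorname{diag}(G_i)\|\le2\kappa\sqrt{11}+\sqrt2\,\kappa.$$

So every minimizer in (3.3) has $\|S\|\le6\kappa$. We may therefore include this constraint in the set $\mathcal C$ in Step 2 of Lemma 3.4. ∎

*Proof of Theorem 3.6.* Passing to subsequences, we may assume $D\to D_\infty\in[0,\infty]$.

*Upper bound.* There is nothing to prove if $D_\infty=\infty$. Otherwise, use (3.1) with the pair from Lemma 3.7(ii). Then $\|\Lambda\|\to0$, and uniformly in $u\in\Theta$,

$$\|bu-(U+S)au\|^2+\tfrac12\|\Lambda\|_{\rm HS}^2\le D^2+o(1).$$

Proposition B.3(ii) gives $\limsup\delta\le\Psi(D_\infty)$.

*Lower bound.* We may assume $D_\infty>0$. Fix $t\in(0,1)$ and $0<x<x'<tD_\infty$. Replacing $\Theta$ by $t\Theta$ in (1.1) leaves a value of at least $t^2D^2$. So Lemma 3.4, applied to $t\Theta$, eventually gives an admissible system with

$$P\succ0,\qquad\mathbb E\|JP^{-1/2}g\|_E^2\le t^2,\qquad\sum_i\gamma_i^2>x'^2.$$

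By the first two bounds of Lemma 3.7(i), we can choose $\mathcal I\subset\{i:G_i\le2\kappa\}$ with $\sum_{\mathcal I}\gamma_i^2\to x^2$. Let $G=\operatorname{diag}(G_i\mathbf 1_{i\in\mathcal I})$. The last bound of that lemma gives

$$\|GN\|_{\rm HS}^2\le27\kappa^2(1+\operatorname{tr}G^2A).$$

Together with (2.1), this shows that

$$\|G\|\le2\kappa,\qquad\|GN\|_{\rm HS}\to0,\qquad\operatorname{tr}G^2A\to x^2,\qquad\operatorname{tr}G^2B\to x^2,\qquad\operatorname{tr}GN\to2x^2.\tag{3.7}$$

Next we make the prior concentrate on $\Theta$. The quadratic form $y\mapsto\|JP^{-1/2}y\|_E^2$ has trace at most $t^2$, so at most $1/\kappa$ of its eigenvalues exceed $\kappa$. (Here $\kappa>0$, since some $\gamma_i$ is positive.) Let $\mathcal V_0$ be the span of the remaining eigenvectors, and put $\mathcal V=P^{-1/2}\mathcal V_0$.

Restrict $J$ to $\mathcal V$, and replace $G$ by its compression to $\mathcal V$. The matrices $A,B,N,P$ are then also replaced by their compressions. Each of the products $GN$, $G^2A$, $G^2B$ changes by a matrix of rank at most $4/\kappa$ and norm $O(\kappa^2)$. Hence (3.7) remains true.

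The new prior $\vartheta$ is the image, under the old $P^{-1/2}$, of a standard Gaussian vector on $\mathcal V_0$. Thus $\|J\vartheta\|_E^2$ has mean at most $t^2$ and variance at most $2\kappa$. It follows that

$$\mathbb P(J\vartheta\notin\Theta)\to0.\tag{3.8}$$

Apply Lemma 3.5 to the restricted system. By (3.7), $\mathbb EL-\mathbb EL'\to2x^2$, and both standard deviations tend to $2x$. Since $\|G\|\to0$, both variables are asymptotically normal after centering, by Proposition B.2. With $q=(\mathbb EL+\mathbb EL')/2$, we get

$$\mathbb P(\ell'(\vartheta,Y')\le q)\to\Phi(x/2).$$

Now let $Y$ be generated from $X$ by any sequence of kernels. For all $m\ge0$ and $z\in\mathbb R$,

$$m-\sqrt{10\|G\|m}\,|z|\ge-\tfrac52\|G\|z^2.$$

By Lemma 3.5(a), the negative part of $W$ therefore tends to zero in probability. Consequently

$$\limsup\mathbb P(\ell'(\vartheta,Y)\le q)=\limsup\mathbb P(L+W\le q)\le\Phi(-x/2).$$

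The laws of $(\vartheta,Y)$ and $(\vartheta,Y')$ are thus at distance at least $\Psi(x)-o(1)$. By (3.8), $\liminf\delta\ge\Psi(x)$. Let $x\uparrow tD_\infty$ and then $t\uparrow1$. ∎

### 3.3 Equivalence under discrete observations

We return to the process $X^\varepsilon$ under Assumption 4, with $0<\varepsilon\le1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathcal K$ on $L^2(T)$, with orthonormal eigenfunctions $\varphi_j$. Then $e_j=\sqrt{\lambda_j}\,\varphi_j$ is an orthonormal basis of $H$, and

$$h_j:=\langle h,e_j\rangle_H=\lambda_j^{-1/2}\langle h,\varphi_j\rangle_{L^2}.$$

For $s>0$, consider the ellipsoid

$$\Theta_s=\Big\{h\in H:\ \|h\|_E^2=\sum_jj^{2s}h_j^2\le1\Big\}.$$

For $s\ge r$, Lemma 3.8(i) below shows that its members have the form $h=\mathcal K\mu$ used in [12], where $\mu$ has a square integrable density.

We take $a=\varepsilon^{-1}\Pi$ and $b=\varepsilon^{-1}I$. The discrete data are a function of the path, so $\Delta=\delta$. Constants in this subsection may depend on $K$, $s$ and $C_0$.

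**Lemma 3.8.** *Suppose that Assumption 4 holds, and put $w_j=\min(1,j/n)^{2r}$.*

*(i) $\lambda_j\asymp j^{-2r}$.*

*(ii) Under Assumption 5, $\|h-\Pi h\|_H^2\le C\sum_jw_jh_j^2$ for all $h\in H$.*

*(iii) For every design of $n$ points and every $1\le p\le n$,*

$$\sum_{j\le p}\|e_j-\Pi e_j\|_H^2\ge c\,p\,(p/n)^{2r}.$$

*Proof.* Fix $0\le\psi\in C_c^\infty(0,1)$ with $\int\psi=1$. For $m\in\mathbb N$ and $0\le k<m$, put $\psi_k(t)=\sqrt m\,\psi(mt-k)$. These functions have disjoint supports. Interpolation between $L^2$ and a Sobolev norm of integer order gives

$$\Big\|\sum_ky_k\psi_k\Big\|_H\le Cm^r|y|.\tag{3.9}$$

(i) By (3.9), $H$ has an $m$-dimensional subspace on which $\|v\|_{L^2}\ge cm^{-r}\|v\|_H$. By Proposition B.5(i), it has a subspace of codimension at most $m$ on which $\|v\|_{L^2}\le Cm^{-r}\|v\|_H$. The min–max principle gives (i).

(ii) The function $v=h-\Pi h$ vanishes on the design. By (i) and Proposition B.5(i),

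$$\sum_jj^{-2r}v_j^2\le C\|v\|_{L^2}^2\le Cn^{-2r}\|v\|_H^2.$$

Hence $\sum_jv_j^2/w_j\le C\|v\|_H^2$. Now apply the Cauchy–Schwarz inequality to $\|v\|_H^2=\sum_jv_jh_j$.

(iii) Take $m=m_0n$, where the integer $m_0$ is chosen below. Let $T_0$ be the union of the intervals $(k/m,(k+1)/m)$ that contain no design point. Its complement has length at most $1/m_0$.

Let $\bar\varphi_j$ be the step function whose value on the $k$-th interval is the weighted average $\sqrt m\langle\varphi_j,\psi_k\rangle_{L^2}$. The $\psi_k$ supported in $T_0$ belong to $\ker\Pi$. Testing $e_j$ against their linear combinations and using (3.9), we obtain

$$\|e_j-\Pi e_j\|_H^2\ge c\,m^{-2r}\lambda_j^{-1}\int_{T_0}\bar\varphi_j^2.\tag{3.10}$$

On the span of $\varphi_1,\dots,\varphi_p$ we have $\|f\|_{H^r}\le Cp^r\|f\|_{L^2}$. By Proposition B.5(ii),

$$\|f\|_\infty^2+\|f\|_{H^{1/2}}^2\le Cp\|f\|_{L^2}^2$$

on this span. The bound on the first term gives $\sum_{j\le p}\varphi_j(t)^2\le Cp$ for every $t$. The bound on the second, with Jensen's inequality on each interval, gives for $j\le p$

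$$\|\varphi_j-\bar\varphi_j\|_{L^2}^2\le\frac Cm\iint\frac{|\varphi_j(t)-\varphi_j(t')|^2}{|t-t'|^2}\,dt\,dt'\le\frac{Cp}m\le\frac C{m_0}.$$

For a sufficiently large constant $m_0$, it follows that

$$\sum_{p/2<j\le p}\int_{T_0}\bar\varphi_j^2\ge\frac12\Big(\frac p2-\frac{Cp}{m_0}\Big)-\frac{Cp}{m_0}\ge\frac p8.$$

Summing (3.10) over these $j$ and using (i) proves (iii). ∎

**Theorem 3.9 (Sharp sampling condition).** *Suppose that Assumption 4 holds, let $\Theta=\Theta_s$, and put*

$$\omega=\varepsilon^{-1}n^{-s}+\varepsilon^{-(4r+1)/(2s+1)}n^{-2r}.$$

*For every design, $\Gamma\ge c\min(1,\omega)$. Under Assumption 5, $\Delta\le C\omega$.*

*Hence (1.2) is necessary for the asymptotic equivalence of discrete and continuous observations, whatever the design. Under Assumption 5 it is also sufficient.*

*Proof.* Put $p=\lfloor\varepsilon^{-2/(2s+1)}\rfloor$. The second term of $\omega$ is of order $\sqrt p\,(p/n)^{2r}$.

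*Lower bound.* The span of $e_1,\dots,e_{n+1}$ contains some $u\in\ker\Pi$ with $\|u\|_E=1$. This single vector is an admissible system, so

$$\Gamma\ge\varepsilon^{-1}(n+1)^{-s}.$$

If $p>n$, the right side is at least $1$, and we are done. If $p\le n$, use also the system $u_j=\varepsilon e_j$, $j\le p$. It is admissible because $\varepsilon^2p^{2s+1}\le1$, and

$$\gamma_j=1-\|\Pi e_j\|_H\ge\tfrac12\|e_j-\Pi e_j\|_H^2.$$

Lemma 3.8(iii) and the Cauchy–Schwarz inequality give $\Gamma\ge c\sqrt p\,(p/n)^{2r}$.

*Upper bound.* We may assume $\omega\le1$, so that $n^{-s}\le\varepsilon$ and $p\le n$. Split the sum in Lemma 3.8(ii) at a small multiple of $n$. For every $\eta>0$ this gives

$$\|h-\Pi h\|_H\le\eta\|h\|_H+C_\eta n^{-s}\|h\|_E.\tag{3.11}$$

Let $J$ be admissible, and put $v_j=\varepsilon^{-2}\sum_i\langle u_i,e_j\rangle_H^2$. Then $\sum_jj^{2s}v_j\le\varepsilon^{-2}$.

If $h=Jy$ with $|y|=1$, then $\|h\|_E\le1$ and $\|\Pi h\|_H\le\sqrt2\,\varepsilon$. By (3.11) with $\eta=1/2$, we get $\|h\|_H\le C\varepsilon$. Thus $v_j\le C$ for all $j$.

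For any nonzero $h\in H$, Lemma 3.8(ii) and the Cauchy–Schwarz inequality give

$$\|h\|_H-\|\Pi h\|_H\le\frac{\|h-\Pi h\|_H^2}{\|h\|_H}\le C\Big(\sum_jw_j^2h_j^2\Big)^{1/2}.$$

Applying this to each $u_i$, we obtain

$$\sum_i\gamma_i^2\le C\sum_jw_j^2v_j\le Cp\,(p/n)^{4r}+C\varepsilon^{-2}\max_{j\ge p}w_j^2j^{-2s}.$$

The maximum is attained at $j=p$ or $j=n$, so the right side is at most $C\omega^2$. Hence $\Gamma\le C\omega$.

The remaining claims follow from Theorem 3.1, since $\omega\to0$ is the same as (1.2). ∎

**Remark 3.10.** We compare (1.2) with the two usual arguments, under Assumption 5.

- By (3.11) and the single vector used in the lower bound, $\kappa\to0$ if and only if $n\varepsilon^{1/s}\to\infty$. Two-point tests cannot give a stronger necessary condition.
- Kriging the data and adding independent conditional noise produces a process with mean $\Pi h$. Its error is $\Psi(\varepsilon^{-1}\|h-\Pi h\|_H)$. By Lemma 3.8 and the same vector, this vanishes uniformly on $\Theta_s$ if and only if $n\varepsilon^{1/\min(s,r)}\to\infty$.

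For $s>2r$ we have $1/s<\nu<1/r$, so neither argument gives the true threshold.

## 4 Examples

**Example 4.1 (Noises and classes).** Assumption 4 holds with $r=1$ for the Wiener process, the Brownian bridge and the Ornstein–Uhlenbeck process. By the spectral representation, it holds with $r=\mathsf H+1/2$ for fractional Brownian motion of any Hurst index $\mathsf H\in(0,1)$. It also holds for Matérn processes, with $r$ equal to the smoothness parameter plus $1/2$.

Theorem 3.1 itself needs no assumption on the covariance. For instance, it applies to the class $\{\mathcal Kf:\|f\|_{L^q}\le1\}$ with $2\le q<\infty$, for every $K$ and every design.

**Example 4.2 (Linear models).** Let $E=\mathbb R^p$ carry the zero seminorm, and take $a=I$ and $b=(1+x)I$ with $x>0$. Then $\kappa=x$ and $D=x\sqrt{2p}$. As $x\to0$, Theorem 3.6 gives $\delta=\Psi(x\sqrt{2p})+o(1)$. By Proposition B.3(ii), this agrees with the classical value $d_{\rm TV}(N(0,I),N(0,(1+x)^2I))$; see [20].

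**Example 4.3 (The critical sample size for the Wiener process).** Let $Z$ be a Wiener process, $t_i=i/n$ and $s>2$. Suppose that $\varepsilon\to0$ and $n\varepsilon^{5/(4s+2)}\to z\in(0,\infty)$. We claim that, on $\Theta_s$,

$$\Delta\to2\Phi\Big(\frac{C_s}{2z^2}\Big)-1,$$

where

$$C_s=\frac{\pi^2}{24}\Big(\frac{2(s-2)}{5(s+3)}\Big)^{1/2}\Big(\frac{(s+3)(2s+1)}{2(s-2)}\Big)^{5/(4s+2)}.$$

Here $e_j'(t)=\sqrt2\cos((j-\frac12)\pi t)$, and $\Pi$ averages the derivative over each cell. By discrete cosine orthogonality, the $\Pi e_j$ with $j\le n$ are orthogonal, with norms

$$\rho_j=\frac{\sin y_j}{y_j}\ge\frac2\pi,\qquad y_j=\frac{(j-\frac12)\pi}{2n}.$$

Discarding the coefficients $h_j$ with $j>n$ changes both signals by at most $\varepsilon^{-1}n^{-s}\to0$. We may therefore take $a=\varepsilon^{-1}\operatorname{diag}(\rho_j)$ and $b=\varepsilon^{-1}I$ on $\mathbb R^n$.

Put $c_n=\pi^2/(24n^2)$, so that $1-\rho_j\le c_nj^2$. Then

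$$\kappa\le\max_j\frac{c_nj^2}{(\rho_j^2+\varepsilon^2j^{2s})^{1/2}}\le C(n\varepsilon^{1/s})^{-2}\to0.$$

Averaging over sign changes of the coordinates shows that $U$ and $S$ may be taken diagonal in (1.1). Hence

$$D^2=\min_{\lambda\ge0}\Big\{\varepsilon^{-2}\lambda^2+2\sum_{j\le n}\rho_j^{-2}(1-\rho_j-\lambda j^s)_+^2\Big\}.$$

Set $p=\varepsilon^{-2/(2s+1)}$ and $\lambda=c_np^{2-s}y$, and note that $p/n\to0$. After division by $c_n^2p^5$, the expression in braces converges, for each $y>0$, to

$$y^2+2\int_0^\infty(x^2-yx^s)_+^2\,dx=m^{4-2s}+\frac{4(s-2)^2}{5(s+3)(2s+1)}\,m^5,\qquad y=m^{2-s}.$$

These functions are convex in $y$, and the limit tends to infinity at both ends of $(0,\infty)$. So the minima converge. The limit is minimal at

$$m^{2s+1}=\frac{(s+3)(2s+1)}{2(s-2)},\qquad\text{with value}\quad\frac{2(s-2)}{5(s+3)}\,m^5.$$

Since $c_np^{5/2}\to\pi^2/(24z^2)$, we get $D\to C_s/z^2$. Theorem 3.6 proves the claim.

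**Example 4.4 (Assumption 1 cannot be dropped).** Let $E=\ell_1^{2m}$, the signed measures on $2m$ points with the total variation norm. By Kashin's theorem [11], there is an $m$-dimensional subspace $\mathcal V$ on which $|u|\le Cm^{-1/2}\|u\|_E$. Let $b$ be the identity into $\mathbb R^{2m}$, and let $a$ be $\lambda$ times the orthogonal projection onto $\mathcal V^\perp$.

Let $\hat u$ be a least squares estimator over $\Theta$ in $\mathcal E(a)$. The distance from $\hat u-u$ to $\mathcal V$ is at most $2|Z|/\lambda$, and $\|\hat u-u\|_E\le2$. For $\lambda=\lambda(m)$ large enough, it follows that $\sup_{u\in\Theta}\mathbb E|\hat u-u|\le Cm^{-1/2}$. The nonlinear randomization $Y=\hat u+Z'$ then shows that $\delta\to0$ as $m\to\infty$.

However, $(U+S)a$ has rank at most $m$. Averaging over the coordinate vectors gives

$$D^2\ge\inf_{U,S}\frac1{2m}\|I-(U+S)a\|_{\rm HS}^2\ge\frac12.$$

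For such classes the two general inequalities of Theorem 3.1 remain valid, but we do not obtain a characterization.

## Appendix

### A Operators

The following lemma is closely related to the description of Gaussian Wasserstein projections in the convex order by Alfonsi and Jourdain [1]. We give a direct proof.

**Lemma A.1.** *Let $\alpha:\mathbb R^d\to H_a$ and $\beta:\mathbb R^d\to H_b$ be linear. There are a contraction $U:H_a\to H_b$, an orthonormal basis $(f_i)$ of $\mathbb R^d$ and numbers $G_i\in[0,1]$ such that*

$$(\beta-U\alpha)f_i=G_i\beta f_i,\qquad G_i\|\beta f_i\|=(\|\beta f_i\|-\|\alpha f_i\|)_+.\tag{A.1}$$

*This $U$ minimizes $\|\beta-U\alpha\|_{\rm HS}$ among contractions.*

*Proof.* Minimality follows from (A.1), because every contraction $U'$ satisfies

$$\|(\beta-U'\alpha)f_i\|\ge(\|\beta f_i\|-\|\alpha f_i\|)_+.$$

For existence, we may replace $H_b$ by the range of $\beta$. By polar decomposition, we may take $\alpha$ to be a positive semidefinite matrix. The conditions (A.1) are closed, and the unknowns range over a compact set. So it is enough to treat positive definite $\alpha$.

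Let $U$ minimize $\|\beta-U\alpha\|_{\rm HS}$ among contractions, and put $M=(\beta-U\alpha)\alpha$. The first order condition says that $U$ maximizes $\operatorname{tr}(M^*U')$ among contractions $U'$. If $M=\sum_k\sigma_kx_ky_k^*$ is a singular value decomposition with all $\sigma_k>0$, this forces $Uy_k=x_k$. Thus $M=U\Lambda$ with $\Lambda=\sum_k\sigma_ky_ky_k^*$, and $U$ is isometric on the range of $\Lambda$.

It follows that $\beta=U\alpha(I+\alpha^{-1}\Lambda\alpha^{-1})$. Let $(f_i)$ be an orthonormal eigenbasis of $\alpha^{-1}\Lambda\alpha^{-1}$, with eigenvalues $q_i\ge0$. Then $\beta f_i=(1+q_i)U\alpha f_i$.

If $q_i=0$, then $\|\beta f_i\|\le\|\alpha f_i\|$. If $q_i>0$, then $\alpha f_i$ lies in the range of $\Lambda$, so $\|\beta f_i\|=(1+q_i)\|\alpha f_i\|$. In both cases (A.1) holds with $G_i=q_i/(1+q_i)$. ∎

### B Fundamental Tools

The facts in this section are standard.

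**Proposition B.1.** *Let $J:\mathbb R^d\to E$ be linear.*

*(i) For every $d\times d$ matrix $M$, $\mathbb E\|JMg\|_E^2\le\|M\|^2\,\mathbb E\|Jg\|_E^2$. In particular, $\|Jy\|_E^2\le|y|^2\,\mathbb E\|Jg\|_E^2$.*

*(ii) If $\mathbb E\|Jg\|_E^2\le1$, then $\mathbb P(\|Jg\|_E>1+x)\le e^{-x^2/2}$ for $x>0$.*

*Proof.* If $\|M\|\le1$, then $g$ has the law of $Mg+(I-MM^*)^{1/2}g'$, where $g'$ is an independent copy of $g$. Jensen's inequality gives the first claim of (i), and a projection of rank one gives the second. Part (ii) is Gaussian concentration for the $1$-Lipschitz function $y\mapsto\|Jy\|_E$ [14, Chapter 1]. ∎

**Proposition B.2.** *Let $L=\langle g,Mg\rangle$ with $M$ symmetric. Then $\operatorname{Var}L=2\|M\|_{\rm HS}^2$, and*

$$\mathbb P(|L-\mathbb EL|>x\operatorname{sd}L)\le Ce^{-cx}.$$

*If $\|M\|/\operatorname{sd}L\to0$, then $(L-\mathbb EL)/\operatorname{sd}L$ converges in law to $N(0,1)$.*

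*Proof.* Let $m_j$ be the eigenvalues of $M$. For $|t|\|M\|\le1/4$,

$$\log\mathbb Ee^{t(L-\mathbb EL)}=-\sum_j\Big(tm_j+\tfrac12\log(1-2tm_j)\Big)=t^2\|M\|_{\rm HS}^2\big(1+O(|t|\|M\|)\big).$$

All three claims follow. ∎

**Proposition B.3.** *Let $\Lambda\succeq-I/2$ be a self-adjoint Hilbert–Schmidt operator and $m$ a vector. Put $\rho=d_{\rm TV}(N(m,I+\Lambda),N(0,I))$.*

*(i) $\rho\le\frac12(\|m\|+\|\Lambda\|_{\rm HS})$.*

*(ii) If $\|\Lambda\|\to0$ and $\|m\|^2+\frac12\|\Lambda\|_{\rm HS}^2\to v^2$ with $0\le v<\infty$, then $\rho\to\Psi(v)$.*

*Proof.* Part (i) follows from the triangle inequality and Pinsker's inequality, since $\lambda-\log(1+\lambda)\le\lambda^2$ for $\lambda\ge-1/2$.

For (ii), work in an eigenbasis of $\Lambda$, with eigenvalues $\lambda_j$. Under $N(0,I)$, the log-likelihood ratio is

$$\mathcal L=\sum_j\frac{m_jg_j+\frac12\lambda_j(g_j^2-1)}{1+\lambda_j}-\frac{v^2}2+o(1).$$

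The sum has variance tending to $v^2$, and its cumulants of order $k\ge3$ are $O(\|\Lambda\|^{k-2})$. Hence $\mathcal L$ converges in law to $N(-v^2/2,v^2)$, and $\rho=\mathbb E(1-e^{\mathcal L})_+\to\Psi(v)$. ∎

**Proposition B.4** (Fan [8]). *Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. Let $f:\mathcal X\times\mathcal Y\to\mathbb R$ be convex and lower semicontinuous in its first argument, and concave in its second. Then $\min_{\mathcal X}\sup_{\mathcal Y}f=\sup_{\mathcal Y}\min_{\mathcal X}f$.*

**Proposition B.5.** *Let $r>1/2$ and $v\in H^r(0,1)$.*

*(i) If $v$ has a zero in every closed subinterval of length $\eta$, then $\|v\|_{L^2}\le C_r\eta^r\|v\|_{H^r}$.*

*(ii) $\|v\|_\infty^2+\|v\|_{H^{1/2}}^2\le C_r\|v\|_{H^r}^{1/r}\|v\|_{L^2}^{2-1/r}$.*

Part (i) is the sampling inequality of Arcangéli, López de Silanes and Torrens [2]. Part (ii) combines Agmon's inequality with the interpolation inequality for Sobolev norms.
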